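# Tight Convergence Analysis of Split Federated Learning on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Split federated learning (SFL) cuts a model into a client-side block and a server-side block and trains the two at different paces. Han et al. (2024) gave rates of $O(T^{-1/3})$ for general convex and $O(1/T)$ for strongly convex objectives after $T$ rounds, assuming bounded gradients. We determine the worst-case error of the final model of SFL-V1 and SFL-V2 under full participation, up to absolute constants and without bounded gradients. Although the loss couples the two blocks, this error is the sum of a client-side rate and a server-side rate, each depending only on the constants and the pace of its own block. With $N$ clients and $\tau$ local iterations, the rates are $O(1/\sqrt{N\tau T}+T^{-2/3})$ for general convex and $O(1/(N\tau T)+T^{-2})$ for strongly convex objectives. The matching lower bounds hold for every round-wise schedule with learning rates at most the inverse smoothness. They quantify the advantage of SFL over federated learning, and they show that SFL-V2 needs two different learning rates to achieve linear speedup.

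## 1 Introduction

### 1.1 Motivation

In federated learning (FL), each client trains a copy of the whole model, and the copies drift apart when the data are heterogeneous. SFL [2] moves the upper layers to a main server. In SFL-V1, this server holds one copy of those layers per client and averages the copies at its own frequency. In SFL-V2, it holds a single copy, which the clients update in turn.

Han et al. [1] analyzed both algorithms. Their convex bounds do not improve with the number of clients or local iterations, and their SFL-V2 bounds grow with $N$. Yet in their experiments SFL-V2 beats FL most clearly when $N$ is large. They left open the derivation of tighter bounds and the role of the cut layer. This paper finds the exact worst-case rates for convex objectives.

### 1.2 Related Work

**Convergence theories of SFL.** The results we improve are the convex and strongly convex parts of Theorems 3.6 and 3.7 in [1]. Cut-dependent analyses of SFL and its variants appear in [4, 5, 6], and separate learning rates for the two sides were studied empirically in [7]. The closest recent work is by Liang et al. [3]. For convex sample losses, they bound the error of the round-averaged SFL-V2 model without bounded gradients. They need a learning rate of order at most $1/(N\tau S)$, where $S$ is the smoothness constant. We know of no earlier matching lower bounds for SFL with two paces.

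**Convergence theories of FL and sequential training.** If one block is empty, SFL becomes local SGD or sequential training, and the shapes of our two rates come from that literature. For local SGD, the averaged-iterate bound of [8] is tight for constant learning rates [9, 10]; see [11] for refinements under Hessian similarity. Sequential training and random reshuffling are analyzed in [12, 13, 15]. Liu [14] recently obtained the averaged-iterate rate of reshuffling for learning rates independent of $N$. Last-iterate versions with logarithmic losses are given in [16, 17]. These results do not cover a model in which one block is averaged periodically while a coupled block moves at another pace.

### 1.3 Challenges and Contributions

**Challenges.** Convexity is a joint property of the two blocks, so neither block need approach its optimum on its own. One therefore cannot add two single-block theorems. In SFL-V2, the server may also move far during one pass over the clients. Each client's gradient then depends on all earlier clients, and this dependence enters the averaged client-side model.

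We handle this by swapping two clients in the visiting order, a coupling due to [18, 19] and used in [14]. We show that the perturbation passed on to all later clients is bounded by the initial perturbation of the server. The norm we use weights the client side by $N$, as in [3]. Our last-iterate argument uses the moving comparator of [20, 21] and linear decay [22].

**Contributions.**

- We bound the error of the final model by a client-side term plus a server-side term, with no cross term and no logarithmic factor (Theorem 3.5). For convex mini-batch losses, the learning-rate condition does not involve $N$.
- We derive general convex and strongly convex rates with linear speedup for both algorithms (Theorem 3.6).
- We prove matching lower bounds for time-varying learning rates (Theorem 3.7), and deduce a separation between SFL and FL.

Sec. 2 describes the algorithms, Sec. 3 states the results, and Sec. 4 concludes. The proofs are in the appendix.

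## 2 Problem Formulation

### 2.1 Model

There are $N\ge2$ clients. A model $x=[x_c;x_s]$ has a client-side and a server-side block, indexed by $b\in\{c,s\}$. Client $n$ has loss $F_n(x)=\mathbb E_\xi F_n(x;\xi)$, where $\xi$ is a mini-batch. The objective
$$f(x)=\frac1N\sum_{n=1}^NF_n(x)$$
has a minimizer $x^*$ with value $f^*$. The initial model satisfies $\|x_b^0-x_b^*\|\le D_b$, where $D_b>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.2 Algorithm Description

In a *query*, client $n$ draws a fresh independent mini-batch, and $g_n(y)=\nabla F_n(y;\xi)$ is computed. Here $y$ consists of that client's copy of the client-side model and the server-side model in use. In round $t\in\{0,\dots,T-1\}$, block $b$ of $y$ then moves by $-\eta_b^tg_{n,b}(y)$. Each client makes $\tau$ queries per round, and the client-side copies are averaged at the end of the round.

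- **SFL-V1.** In each iteration, every client makes one query using its own server-side copy. These copies are averaged every $\tilde\tau$ iterations. We take $\tilde\tau\le\tau$; otherwise, exchange the two blocks and count rounds of $\tilde\tau$ iterations. The case $\tilde\tau=\tau$ is FL.
- **SFL-V2.** There is one server-side model, and $\tilde\tau$ divides $\tau$. A round consists of $\tau/\tilde\tau$ *passes*. In each pass, the server visits the clients in a fresh uniformly random order. A *visit* consists of $\tilde\tau$ consecutive queries.

For SFL-V2, $\tilde\tau=1$ is the protocol in Sec. 2.2 of [1], while $\tilde\tau=\tau$ is the loop order in Algorithm 2 of [1] and in [3]. The output $x^T$ is the model after round $T-1$, with the copies of each block averaged.

We call the server-side block of SFL-V2 *sequential* and every other block *parallel*. Put $p_c=\tau$, $p_s=\tilde\tau$ and $K=\tau T$. A copy of block $b$ receives $\nu_b$ updates per round, where $\nu_b=\tau$ for a parallel block and $\nu_b=N\tau$ for a sequential one. Let $M_b=\nu_bT$.

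### 2.3 Client Participation and Weights

All clients take part in every round. Our upper bounds for SFL-V1 extend to weighted objectives $\sum_na_nF_n$ (end of Appendix B).

For SFL-V2, equal weights cannot be dropped, because the server update ignores the $a_n$. Take $a=(3/4,1/4)$, $F_{1,2}(x)=\sqrt{1+(x_s\mp1)^2}$, $x_s^0=0$ and exact gradients. The law of $x_s^T$ is symmetric, so Jensen's inequality gives $\mathbb Ef(x^T)\ge f(0)>f^*$ for every $T$. The convex SFL-V2 bound of [1] thus needs a restriction on the weights. A weighted objective can be handled by training on the losses $Na_nF_n$.

## 3 Convergence Analysis

### 3.1 Assumptions

Write $|x|_S^2=S_c\|x_c\|^2+S_s\|x_s\|^2$, where $S_c,S_s>0$, and
$$B_n(x)=F_n(x)-F_n(x^*)-\langle\nabla F_n(x^*),x-x^*\rangle .$$

**Assumption 3.1** (*Convexity and smoothness*). For all $n,x,y$,
$$0\le F_n(y)-F_n(x)-\langle\nabla F_n(x),y-x\rangle\le\tfrac12|y-x|_S^2 .$$

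Convex $S$-smooth losses satisfy this with $S_c=S_s=S$, however strongly the blocks are coupled.

**Assumption 3.2** (*Stochastic gradients*). We have $\mathbb Eg_n(x)=\nabla F_n(x)$ and
$$\mathbb E\|g_{n,b}(x)-\nabla_bF_n(x)\|^2\le\sigma_{n,b}^2+4S_bB_n(x),\qquad \frac1N\sum_n\sigma_{n,b}^2\le\sigma_b^2 .$$

This is weaker than bounded variance.

**Assumption 3.3** (*Heterogeneity at the optimum*). $\frac1N\sum_n\|\nabla_bF_n(x^*)\|^2\le\zeta_b^2$.

**Assumption 3.4** (*Mini-batch losses*). Every $F_n(\cdot;\xi)$ satisfies the inequalities of Assumption 3.1.

The last assumption, also made in [3], is needed only for SFL-V2 with a large server-side learning rate.

### 3.2 Decomposition

The cost of running block $b$ with learning rate $\eta$ is
$$
\Phi_b(\eta)=\begin{cases}\dfrac{\eta\sigma_b^2}{N}+S_b\eta^2\big[(p_b-1)\sigma_b^2+(p_b-1)^2\zeta_b^2\big]&\text{(parallel)},\\[2mm]
\eta\sigma_s^2+\tilde\tau\eta\zeta_s^2\min\{1,N\tilde\tau S_s\eta\}&\text{(sequential)}.\end{cases}
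$$

**Theorem 3.5** (*Decomposition*). There are absolute constants $\theta\in(0,1)$ and $C\ge1$ with the following property. Let Assumptions 3.1–3.3 hold, let $T\ge\ln(N\tau)$, and use
$$\eta_b^t=\eta_b(1-t/T),\qquad 0<\eta_b\le\frac{\theta}{p_bS_b}.$$
For SFL-V2, suppose in addition that Assumption 3.4 holds or that $\eta_s\le\theta/(N\tilde\tau S_s)$. Then
$$
\mathbb Ef(x^T)-f^*\le C\sum_{b\in\{c,s\}}\left[\frac{D_b^2}{\eta_bM_b}+\Phi_b(\eta_b)\right].\tag{1}
$$

The proof is in Appendix B. Each side can now be tuned separately. Define
$$R_b=\min_{0<\eta\le1/(p_bS_b)}\left\{\frac{D_b^2}{\eta M_b}+\Phi_b(\eta)\right\}.$$
Balancing terms gives, for a parallel block,
$$
R_b\asymp\frac{p_bS_bD_b^2}{K}+\frac{\sigma_bD_b}{\sqrt{NK}}+\left(\frac{S_bD_b^4\,[(p_b-1)\sigma_b^2+(p_b-1)^2\zeta_b^2]}{K^2}\right)^{1/3},\tag{2}
$$
and for the sequential block,
$$
R_s\asymp\frac{\tilde\tau S_sD_s^2}{NK}+\frac{\sigma_sD_s}{\sqrt{NK}}+\min\left\{\zeta_sD_s\sqrt{\frac{\tilde\tau}{NK}},\ \left(\frac{\tilde\tau^2S_s\zeta_s^2D_s^4}{NK^2}\right)^{1/3}\right\}.\tag{3}
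$$

### 3.3 Results under Full Participation

For strongly convex objectives, let $\Delta\ge f(x^0)-f^*$ and define
$$\kappa=\max_b\frac{p_bS_b}{\mu\nu_b},\qquad\Psi(T)=\sum_b\Phi_b\Big(\frac1{\mu\nu_bT}\Big).$$

**Theorem 3.6** (*SFL-V1 and SFL-V2: upper bounds*). Let Assumptions 3.1–3.3 hold, together with Assumption 3.4 for SFL-V2.

**General convex.** If $T\ge\ln(N\tau)$, linearly decaying learning rates achieve
$$\mathbb Ef(x^T)-f^*\lesssim R_c+R_s .$$

**$\mu$-strongly convex.** Let $f$ be $\mu$-strongly convex and let $\tilde\tau$ divide $\tau$. There is an integer $T_0\asymp\kappa+\ln(N\tau)$ such that, for $T\ge T_0$, linear decay with restarts achieves
$$\mathbb Ef(x^T)-f^*\lesssim\Delta\,8^{-T/(4T_0)}+\Psi(T).$$

Without Assumption 3.4, both claims hold for SFL-V2 after adding $\tilde\tau S_sD_s^2/K$ to $R_s$ and replacing $\kappa$ by $\max_bp_bS_b/(\mu\tau)$.

**Theorem 3.7** (*SFL-V1 and SFL-V2: lower bounds*). Let $N\ge4$ be even and let $\tilde\tau$ divide $\tau$. Fix the constants $S_b,\sigma_b,\zeta_b$ and any deterministic learning rates $\eta_b^t\in[0,1/S_b]$. Each claim below holds for some instance on $\mathbb R^2\times\mathbb R^2$ satisfying Assumptions 3.1–3.4.

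**General convex.** For any prescribed $D_c,D_s$,
$$\mathbb Ef(x^T)-f^*\gtrsim\sum_b\min\{S_bD_b^2,R_b\}.$$

**$\mu$-strongly convex.** For any prescribed $\Delta$ and $0<\mu\le\min_bS_b/4$, if $T\ge\kappa$, then
$$\mathbb Ef(x^T)-f^*\gtrsim\min\{\Delta,\Psi(T)\}.$$

The proofs are in Appendices C and D. The general convex bounds match in the nontrivial regime, where $R_b\le S_bD_b^2$ for both blocks. The strongly convex bounds match once $\Delta8^{-T/(4T_0)}\le\Psi(T)\le\Delta$.

**Convergence rate.** Let $S,D,\sigma,\zeta$ bound the constants of both blocks. Under Assumptions 3.1–3.3 alone, both algorithms attain the last row of the following table. The gradient bound $G$ of [1] allows $\sigma,\zeta\le G$.

| Result | General convex bound |
|---|---|
| SFL-V1, $\tilde\tau=\tau$ [1] | $\frac{SD^2}T+\frac{GD}{\sqrt T}+\big(\frac{SG^2D^2}T\big)^{1/3}$ |
| SFL-V2 [1] | $\frac{SD^2}T+\frac{NGD}{\sqrt T}+\big(\frac{NSG^2D^2}T\big)^{1/3}$ |
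| Both, Theorem 3.6 | $\frac{SD^2}T+\frac{\sigma D}{\sqrt{N\tau T}}+\big(\frac{S(\zeta^2+\sigma^2/\tau)D^4}{T^2}\big)^{1/3}$ |

In the strongly convex case,
$$\Psi(T)\lesssim\frac{\sigma^2}{\mu N\tau T}+\frac{S(\zeta^2+\sigma^2/\tau)}{\mu^2T^2}.$$
The bounds in [1] contain $SG^2/(\mu^2T)$ for SFL-V1, and $N^2$ times this for SFL-V2.

**Comparison with FL.** Theorem 3.7 applies to FL, even with a separate schedule for each block. For $\tau\ge2$ and large $T$, server-side heterogeneity costs FL an error of order $(S_s\zeta_s^2D_s^4/T^2)^{1/3}$. By (3), SFL-V2 divides this term by at least $(N\tau^2/\tilde\tau^2)^{1/3}$, up to a constant. By (2), SFL-V1 with $\tilde\tau=1$ removes it. The client-side rate is the same for all three methods.

**Impact of the cut layer.** The cut divides the total heterogeneity into $\zeta_c^2$ and $\zeta_s^2$. In the worst case, SFL reduces the cost of the second part and pays the full FL cost for the first.

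**Choice of learning rate.** Let $S_c=S_s=S$. Any SFL-V2 schedule capped at $1/(N\tau S)$, as in [3], has worst-case error $\gtrsim SD_c^2\min\{1,N/T\}$, even when $\sigma=\zeta=0$. This follows from Lemma D.2(a). In that setting, Theorem 3.5 allows the common rate $\eta_c=\eta_s=\theta/(\tau S)$ and gives $O(SD^2/T)$, an improvement by a factor of $N$ for $T\ge N$.

With noise, a common rate is no longer enough. If $\eta_c^t=\eta_s^t$ for all $t$, the worst-case error of SFL-V2 is $\gtrsim\sigma_sD_c/\sqrt{\tau T}$ for large $T$ (Appendix D.3). Linear speedup in $N$ therefore requires different learning rates on the two sides.

## 4 Conclusion

For convex objectives, the worst-case error of SFL is, up to constants, what it would be if the two blocks did not interact. This gives tight rates for both algorithms and identifies the part of the heterogeneity on which SFL gains over FL. The upper bounds need $T\ge\ln(N\tau)$, and the lower bounds concern these particular algorithms with $\tilde\tau$ dividing $\tau$. We have not treated the non-convex or partial-participation results of [1].

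# Appendix

Appendix A collects technical lemmas. Appendices B, C and D prove Theorems 3.5, 3.6 and 3.7, respectively.

## A Notations and Technical Lemmas

For a random point $z$, write $\delta(z)=\mathbb Ef(z)-f^*$. Note that $\frac1N\sum_nB_n=f-f^*$. All second moments below are finite, by induction over the queries.

### A.1 Basic inequalities

The standard inequalities for smooth convex functions, applied in the norm $|\cdot|_S$, give
$$
\sum_b\frac{\|\nabla_bB_n(x)\|^2}{S_b}\le2B_n(x),\qquad B_n(y)\le2B_n(x)+|y-x|_S^2,\tag{4}
$$
$$
\sum_b\frac{\|\nabla_bF_n(x)-\nabla_bF_n(y)\|^2}{S_b}\le\langle\nabla F_n(x)-\nabla F_n(y),x-y\rangle .\tag{5}
$$
The second inequality in (4) follows from the first, smoothness and Young's inequality.

**Lemma A.1.** Take $m$ distinct queries $(n_i,y_i)$, selected using only the visiting orders, and constants $c_i\in[0,1]$. Then
$$
\mathbb E\Big\|\sum_{i=1}^mc_i\big(g_{n_i,b}(y_i)-\nabla_bF_{n_i}(x^*)\big)\Big\|^2\le2\sum_i\mathbb E\sigma_{n_i,b}^2+12mS_b\sum_i\mathbb EB_{n_i}(y_i).
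$$

*Proof.* Each difference is $\nabla_bB_{n_i}(y_i)$ plus sampling noise. Given the orders, the noises are martingale differences. Separate the two sums using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. Bound the first by Cauchy–Schwarz and (4), and the second by orthogonality and Assumption 3.2. ∎

### A.2 A last-iterate lemma

For a nonnegative sequence $Z_0,\dots,Z_J$, define its largest suffix average and its window averages by
$$
[\![Z]\!]=\max_{1\le r\le J+1}\frac1r\sum_{k=J+1-r}^JZ_k,\qquad(A_\ell Z)_k=\frac1\ell\sum_{i=\max\{0,k-\ell+1\}}^kZ_i .
$$
Clearly $Z_J\le[\![Z]\!]$. For every nonnegative nondecreasing sequence $q$,
$$
[\![A_\ell Z]\!]\le2[\![Z]\!],\qquad\sum_kq_kZ_k\le[\![Z]\!]\sum_kq_k .\tag{6}
$$
For the first claim, the last $r$ windows involve only the last $r+\ell$ terms, each at most $\min\{r,\ell\}$ times, and $(r+\ell)\min\{r,\ell\}\le2r\ell$. For the second, write $q$ as a nonnegative combination of indicators of suffixes.

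**Lemma A.2.** Let $L,T$ be positive integers with $T\ge\ln L$, and let $J=LT$. Put $h_k=1-\lfloor k/L\rfloor/T$ for $k<J$, and $h_J=1/T$. Let $w_0,\dots,w_{J+1}$ be random points, with $w_0$ deterministic, and write $\delta_k=\delta(w_k)$. Fix a norm and numbers $E_k,\epsilon\ge0$.

Suppose that for all deterministic $\omega_k\in[0,1]$, the points $z_{-1}=x^*$, $z_k=(1-\omega_k)z_{k-1}+\omega_kw_k$ satisfy
$$
h_k\big(\delta_k-\delta(z_k)\big)\le\tfrac12\mathbb E\|w_k-z_k\|^2-\tfrac12\mathbb E\|w_{k+1}-z_k\|^2+h_k^2\big(E_k+\epsilon\,\delta(z_k)\big)\tag{7}
$$
for $0\le k\le J$. Then
$$[\![\delta]\!]\le\frac{\|w_0-x^*\|^2}J+30\big([\![E]\!]+\epsilon[\![\delta]\!]\big).$$

*Proof.* Let $r_k=J+1-k$ and $H_k=\sum_{i=k}^Jh_i$. The definition of $h$ gives
$$H_k\ge r_kh_k/2,\qquad h_k\le r_k/J+1/T,\qquad h_k\le2h_{k+1}\quad(k<J).$$
Fix $r\in\{1,\dots,J+1\}$. Set $m_{k-1}=\min\{1,r_k/r\}/H_k$ for $0\le k\le J$, and $m_J=m_{J-1}$. This sequence is nondecreasing, because $H_k$ and $H_k/r_k$ are nonincreasing. Choose $\omega_k=1-m_{k-1}/m_k$. Then
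$$m_k\|w_k-z_k\|^2\le m_{k-1}\|w_k-z_{k-1}\|^2,\qquad m_k\delta(z_k)\le\sum_{i=0}^k(m_i-m_{i-1})\delta_i,$$
where the second inequality uses convexity of $f$.

Multiply (7) by $m_k$ and sum over $k$. The distances telescope to at most $m_{-1}\|w_0-x^*\|^2/2\le\|w_0-x^*\|^2/J$. The left side is at least $\sum_kc_k\delta_k$, where, with $H_{J+1}=0$,
$$c_k=m_kh_k-(m_k-m_{k-1})H_k=m_{k-1}H_k-m_kH_{k+1}=\tfrac1r\mathbf 1\{r_k\le r\}.$$
Since $h$ is nonincreasing and $c_i\ge0$,
$$\sum_km_kh_k^2\delta(z_k)\le\sum_i(m_i-m_{i-1})h_iH_i\delta_i\le\sum_im_ih_i^2\delta_i .$$
Finally, $H_k\le3H_{k+1}$ for $k<J$, so $m_k\le3/H_k$ for all $k$. Hence
$$m_kh_k^2\le q_k:=6\Big(\frac1J+\frac1{Tr_k}\Big).$$
The sequence $q$ is nondecreasing, and $\sum_kq_k\le6\big(2+(1+\ln(2LT))/T\big)\le30$. Apply (6) and maximize over $r$. ∎

## B Proof of Theorem 3.5

Hidden constants in this section do not depend on $\theta\le1$, which is fixed at the end. We abbreviate $\Phi_b=\Phi_b(\eta_b)$.

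### B.1 A virtual sequence

We group the queries into *steps* of $Q$ queries each, and define an error level $\Lambda$.

| Case | One step | $Q$ | $\Lambda$ |
|---|---|---|---|
| I: SFL-V1 | iteration | $N$ | $\Phi_c+\Phi_s$ |
| II: SFL-V2, $N\tilde\tau S_s\eta_s\le\theta$ | pass | $N\tilde\tau$ | $\Phi_c+\Phi_s$ |
| III: SFL-V2, $N\tilde\tau S_s\eta_s>\theta$ | visit | $\tilde\tau$ | $\Phi_c+\eta_s\sigma_s^2+\tilde\tau\eta_s\zeta_s^2$ |

In all cases $\Lambda\le(\Phi_c+\Phi_s)/\theta$. A round has $L=N\tau/Q$ steps. With $J=LT$ and $h_k$ as in Lemma A.2, step $k$ uses the learning rates $h_k\eta_b$. For the analysis only, we run one more step, with index $J$.

Let $\gamma_b=\eta_bM_b/J$. Then $\gamma_bS_b\le\theta$ in all cases. Also, $\gamma_b/Q$ equals $\eta_b/N$ for a parallel block and $\eta_s$ for the sequential block. We use the dual norms
$$\|x\|_\gamma^2=\sum_b\|x_b\|^2/\gamma_b,\qquad\|g\|_*^2=\sum_b\gamma_b\|g_b\|^2 .$$

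Define $\tilde F_n(x)=F_n(x)-\langle\nabla_cF_n(x^*),x_c\rangle$. These functions still average to $f$. (Centering at the optimal gradients is familiar from [13]; here it is applied to one block.) Let $\operatorname{avg}_k$ denote the average over the queries $(n,y)$ of step $k$, and set
$$
g^k=\operatorname{avg}_k\big(g_n(y)-[\nabla_cF_n(x^*);0]\big),\qquad w_0=x^0,\qquad w_{k+1,b}=w_{k,b}-h_k\gamma_bg_b^k .
$$
The subtracted vectors cancel over an iteration or a pass, and aggregation preserves means. So at the start of every iteration or pass, $w_k$ is the actual model with its copies averaged. In particular, $w_J=x^T$. In Case III, $w_{k,s}$ is the server-side model at the start of visit $k$.

Define
$$X_k=\mathbb E\operatorname{avg}_k|y-w_k|_S^2,\qquad Y_k=\mathbb E\operatorname{avg}_kB_n(y),\qquad G_k=\mathbb E\|g^k\|_*^2 .$$
Assumption 3.1 gives $\langle\nabla\tilde F_n(y),w-z\rangle\ge\tilde F_n(w)-\tilde F_n(z)-\frac12|y-w|_S^2$. Let $z_k$ be as in Lemma A.2. Expanding $\|w_{k+1}-z_k\|_\gamma^2$ and using unbiasedness at each query, we obtain
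$$
h_k\,\mathbb E\operatorname{avg}_k\big[\tilde F_n(w_k)-\tilde F_n(z_k)\big]\le\tfrac12\mathbb E\|w_k-z_k\|_\gamma^2-\tfrac12\mathbb E\|w_{k+1}-z_k\|_\gamma^2+\tfrac{h_k}2X_k+\tfrac{h_k^2}2G_k .\tag{8}
$$

### B.2 Client-side and server-side drift

**Lemma B.1.** With $X/h$ denoting the sequence $X_k/h_k$, we have $[\![X/h]\!]+[\![G]\!]\lesssim\Lambda+\theta[\![Y]\!]$.

*Proof.* Lemma A.1 gives
$$\gamma_b\,\mathbb E\big\|\operatorname{avg}_k\big(g_{n,b}(y)-\nabla_bF_n(x^*)\big)\big\|^2\le2\gamma_b\sigma_b^2/Q+12\theta Y_k .$$
The vector inside the norm is $g_b^k$, except for $b=s$ in Case III. There the two differ by $\nabla_sF_n(x^*)$ for a uniformly distributed client $n$, and $\gamma_s\zeta_s^2\le\Lambda$. Thus $G_k\lesssim\Lambda+\theta Y_k$.

To bound $X_k$, we estimate four displacements.

*(i) Spread of a parallel block.* Let $u_n$ be client $n$'s copy of block $b$ at the start of the current iteration or pass, and let $\bar u$ be the mean of these copies. Each copy has made at most $p_b-1$ updates since all copies had a common value $u$. Those updates used learning rates at most $2h_k\eta_b$. Use $\sum_n\|u_n-\bar u\|^2\le\sum_n\|u_n-u\|^2$ and apply Lemma A.1 to each client. With $\ell=Np_b/Q$,
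$$
\frac{S_b}N\sum_n\mathbb E\|u_n-\bar u\|^2\lesssim h_k^2S_b\eta_b^2\big[(p_b-1)^2\zeta_b^2+(p_b-1)\sigma_b^2+p_b^2S_b(A_\ell Y)_k\big]\le h_k^2\big[\Lambda+\theta(A_\ell Y)_k\big].
$$
In Case III, the visited client $n_k$ is uniform and independent of the state at the start of the pass. So the same bound holds for $S_c\mathbb E\|u_{n_k}-\bar u\|^2$.

*(ii) Movement within a visit.* Let $d_b$ be the displacement of block $b$ between the start of a visit and one of its queries. It consists of at most $\tilde\tau-1$ updates, so Lemma A.1 gives
$$S_b\,\mathbb E\operatorname{avg}_k\|d_b\|^2\lesssim h_k^2S_b\eta_b^2\big[(\tilde\tau-1)^2\zeta_b^2+(\tilde\tau-1)\sigma_b^2+\tilde\tau^2S_bY_k\big].$$
The right side is at most $h_k^2(\Lambda+\theta Y_k)$ for $b=c$ in Cases II and III, and for $b=s$ in Case III.

*(iii) Movement of the server within a pass, in Case II.* The vectors $\nabla_sF_n(x^*)$ sum to zero. The sum of the first $j$ of them in a random order therefore has second moment at most $\frac{j(N-j)}{N-1}\zeta_s^2\le N\zeta_s^2$. Their sum over an initial segment of queries is $\tilde\tau$ times a convex combination of two such partial sums. With Lemma A.1,
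$$S_s\,\mathbb E\operatorname{avg}_k\|y_s-w_{k,s}\|^2\lesssim h_k^2S_s\eta_s^2\big[N\tilde\tau^2\zeta_s^2+N\tilde\tau\sigma_s^2+(N\tilde\tau)^2S_sY_k\big]\le h_k^2(\Lambda+\theta Y_k).$$

*(iv) Movement of $w_{k,c}$ within a pass, in Case III.* The vector $\bar u-w_{k,c}$ is $h_k\eta_c/N$ times a sum of at most $N\tilde\tau$ terms $g_{n,c}(y)-\nabla_cF_n(x^*)$. Hence
$$S_c\,\mathbb E\|\bar u-w_{k,c}\|^2\lesssim h_k^2S_c\eta_c^2\big[\tilde\tau\sigma_c^2/N+\tilde\tau^2S_c(A_NY)_k\big]\le h_k^2\big[\Lambda+\theta(A_NY)_k\big].$$

In Case I, estimate (i) covers both blocks of $y-w_k$. For SFL-V2, write
$$y_c-w_{k,c}=(y_c-u_n)+(u_n-\bar u)+(\bar u-w_{k,c})$$
and use (ii), (i) and (iv). The last term vanishes in Case II. The server-side block is covered by (iii) in Case II and by (ii) in Case III. The lemma now follows from (6) and $h_k\le1$. ∎

### B.3 Sequential updates with a large server-side learning rate

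In Cases I and II, every client appears equally often in a step. The left side of (8) is then $h_k(\delta_k-\delta(z_k))$, and (4) gives $Y_k\le2\delta_k+X_k$. In Case III, the single client $n_k$ is correlated with $w_k$ and $z_k$. The next lemma controls this correlation.

**Lemma B.2.** In Case III, for $a\in\{w_k,z_k\}$,
$$\big|\mathbb E\tilde F_{n_k}(a)-\mathbb Ef(a)\big|\le h_k\big[\Lambda+2\theta\,\delta(a)+8(A_NG)_k\big].$$
Moreover, $Y_k\le4\delta_k+16\theta(A_NG)_k+X_k$.

*Proof.* Here $\gamma_c=\tilde\tau\eta_c/N$ and $\gamma_s=\tilde\tau\eta_s$, and Assumption 3.4 holds. Write $h=h_k$, which is constant on the current pass. Let $\pi$ be the order of this pass and $j$ the position of step $k$, so that $n_k=\pi(j)$.

*Coupling.* Draw an independent uniform position $I$. Rerun the pass with positions $I$ and $j$ swapped, each client keeping its own mini-batches, and mark the new run by primes. Given $I=i$, the swapped order is uniform and has $n_k$ in position $i$. So $(n_k,a')$ has the law of $(\pi(i),a)$. Averaging over $i$ gives, for any family of functions $\varphi_n$ with finite expectations,
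$$\mathbb E\varphi_{n_k}(a')=\frac1N\sum_n\mathbb E\varphi_n(a).\tag{9}$$

*Stability.* If $I\ge j$, then $a'=a$. Suppose $I=i<j$, and let $k_i$ be the step at position $i$. The runs agree up to $w_{k_i}$. Since they have the same law, $d=w_{k_i+1}-w'_{k_i+1}$ satisfies $\mathbb E\|d\|_\gamma^2\le4h^2G_{k_i}$.

Let $\mathcal U$ be the set of clients in positions strictly between $i$ and $j$. In both runs they have the same positions, the same starting copies and the same mini-batches. With $x_{c,n}$ and $x_s$ denoting the current models, consider
$$P=\frac1{\eta_c}\sum_{n\in\mathcal U}\|x_{c,n}-x'_{c,n}\|^2+\frac1{\eta_s}\|x_s-x'_s\|^2 .$$
After step $k_i$, we have $P=\|d_s\|^2/\eta_s$. Consider a query by a client in $\mathcal U$, at points $y,y'$ and with stochastic gradients $g,g'$. It changes $P$ by
$$-2h\langle g-g',y-y'\rangle+h^2\sum_b\eta_b\|g_b-g'_b\|^2\le0,$$
by (5) applied to the common mini-batch loss.

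For $k_i<l\le k$, the centering vectors of the clients in $\mathcal U$ are the same in both runs. At the start of step $l$, therefore,
$$w_{l,c}-w'_{l,c}=d_c+\frac1N\sum_{n\in\mathcal U}(x_{c,n}-x'_{c,n}).$$
By Cauchy–Schwarz, $\|w_l-w'_l-[d_c;0]\|_\gamma^2\le P/\tilde\tau\le\|d_s\|^2/\gamma_s$. Hence $\|w_l-w'_l\|_\gamma^2\le2\|d\|_\gamma^2$. The point $a$ is a fixed convex combination of $x^*,w_0,\dots,w_k$, so $a-a'$ obeys the same bound. Averaging over $I$,
$$\mathbb E\|a-a'\|_\gamma^2\le8h^2(A_NG)_k .\tag{10}$$

*Conclusion.* Each $\tilde F_n$ is $\theta$-smooth in $\|\cdot\|_\gamma$, and $\theta\le1/h$. By Young's inequality,
$$|\tilde F_n(a)-\tilde F_n(a')|\le\tfrac h2\|\nabla\tilde F_n(a')\|_*^2+\tfrac1h\|a-a'\|_\gamma^2 .$$
By (4), $\|\nabla\tilde F_n(a')\|_*^2\le2\gamma_s\|\nabla_sF_n(x^*)\|^2+4\theta B_n(a')$. Set $n=n_k$, take expectations, and use (9), (10) and $\gamma_s\zeta_s^2\le\Lambda$. This proves the first claim.

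Two applications of (4) give
$$Y_k\le2\,\mathbb EB_{n_k}(w_k)+X_k\le4\,\mathbb EB_{n_k}(w'_k)+2\theta\,\mathbb E\|w_k-w'_k\|_\gamma^2+X_k .$$
The second claim follows from (9) and (10). ∎

### B.4 Combining the server and the clients

By (8) and Lemma B.2, inequality (7) holds in all three cases, with the norm $\|\cdot\|_\gamma$, $\epsilon=2\theta$ and
$$E_k=\frac{X_k}{2h_k}+\frac{G_k}2+2\Lambda+2\theta\delta_k+16(A_NG)_k .$$
The bounds on $Y_k$ and Lemma B.1 give $[\![Y]\!]\lesssim[\![\delta]\!]+\Lambda+\theta[\![Y]\!]$. For small $\theta$, this implies $[\![Y]\!]\lesssim[\![\delta]\!]+\Lambda$, and so $[\![E]\!]\lesssim\Lambda+\theta[\![\delta]\!]$.

Since $L\le N\tau$ and $\gamma_bJ=\eta_bM_b$, Lemma A.2 yields
$$[\![\delta]\!]\lesssim\sum_b\frac{D_b^2}{\eta_bM_b}+\Lambda+\theta[\![\delta]\!].$$
Fix $\theta$ small enough to absorb the last term. Then (1) follows from $\delta_J\le[\![\delta]\!]$ and $\Lambda\le(\Phi_c+\Phi_s)/\theta$. ∎

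*General weights in SFL-V1.* Weight all means over clients by $a_n$, including those in the assumptions. Only the estimate of $G_k$ changes. Jensen's inequality and orthogonality of the noises give $\mathbb E\|g_b^k\|^2\le2\sum_na_n^2\sigma_{n,b}^2+12S_bY_k$. So (1) holds with $\sigma_b^2/N$ replaced by $\sum_na_n^2\sigma_{n,b}^2$.

## C Proof of Theorem 3.6

### C.1 General convex case

Let $\eta_b^*$ attain the minimum defining $R_b$. Apply Theorem 3.5 with $\eta_b=\theta\eta_b^*$, and use that $\Phi_b$ is nondecreasing. For SFL-V2 without Assumption 3.4, take $\eta_s=\theta\min\{\eta_s^*,1/(N\tilde\tau S_s)\}$ instead. This adds $O(\tilde\tau S_sD_s^2/K)$ to (1).

### C.2 Strongly convex case

We use a standard restart argument [23]. In a stage of $r$ rounds, run the schedule of Theorem 3.5 with $\eta_b=16C/(\mu\nu_br)$. Its hypotheses hold for
$$r\ge T_0:=\big\lceil16C\kappa/\theta+\ln(N\tau)\big\rceil .$$
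With the modified $\kappa$, this also ensures $\eta_s\le\theta/(N\tilde\tau S_s)$ in SFL-V2.

All copies agree at the start of a stage, because $\tilde\tau$ divides $\tau$. Condition on the starting point $x$ and apply (1). We have $\|x-x^*\|^2\le2(f(x)-f^*)/\mu$, and $\Phi_b(\alpha\eta)\le\alpha^2\Phi_b(\eta)$ for $\alpha\ge1$. Hence
$$\delta(\text{end of stage})\le\tfrac18\,\delta(\text{start of stage})+C(16C)^2\,\Psi(r).$$

Number the stages from the end. Give stage $i=1,2,\dots$ the length $\lfloor T/2^{i+1}\rfloor$ for as long as this is at least $T_0$. At least $\max\{T/2,T_0\}$ rounds remain. Divide them into stages with lengths in $[T_0,2T_0)$.

There are at least $T/(4T_0)$ stages, and stage $i$ has length at least $T/2^{i+2}$. Unrolling the recursion gives
$$\delta(x^T)\lesssim8^{-T/(4T_0)}\Delta+\Psi(T)\sum_{i\ge1}8^{1-i}4^{i+2}\lesssim8^{-T/(4T_0)}\Delta+\Psi(T).\qquad∎$$

## D Proof of Theorem 3.7

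We use losses that are sums of a client-side and a server-side function. The blocks then evolve separately and their errors add, so it suffices to treat one block.

Drop the index $b$ and write points of the block as $(x,y)\in\mathbb R^2$. Let $s_0,\dots,s_{M-1}\in[0,1/S]$ be the learning rates of its updates, with mean $\bar s$. They are constant on each aggregation period and on each pass. "Error" means the final value of $\mathbb Ef-f^*$. All noise below comes from adding a random linear function to the loss, so Assumption 3.4 holds.

### D.1 The deterministic term

The following instance adapts one from [10].

**Lemma D.1.** Some instance with $\sigma=\zeta=0$ and initial distance $D$ has error at least $pSD^2/(32M)$.

*Proof.* Let $\varepsilon^2=p/(4M)$ and $v_\pm=(\varepsilon,\pm\sqrt{1-\varepsilon^2})$. Give each of the losses $\frac S2\langle v_\pm,\cdot\rangle^2$ to half of the clients, and start at $(D,0)$.

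Then $p$ consecutive updates on one loss map $z$ to $z-\rho\langle v_\pm,z\rangle v_\pm$ for some $\rho\in[0,1]$. Since $\langle v_+,v_-\rangle<0$, these maps preserve the convex cone $\{z:\langle v_+,z\rangle\ge0,\ \langle v_-,z\rangle\ge0\}$. Averaging preserves it too.

In this cone, $\langle v_\pm,z\rangle\le2\varepsilon x$. So each of the $M/p$ periods or visits multiplies $x$ by at least $1-2\varepsilon^2$. The final $x$ is at least $D/2$, and $f-f^*\ge S\varepsilon^2x^2/2$. ∎

### D.2 Small and large learning rates

**Lemma D.2.** Let $\eta\ge4/(SM)$ and $\lambda=1/(\eta M)$.

(a) If $\bar s\le\eta$, some $\lambda$-strongly convex instance with $\sigma=\zeta=0$ and initial distance $D$ has error $\gtrsim\lambda D^2$.

(b) If $\bar s\ge\eta$ and $\eta\le1/(pS)$, some $\lambda$-strongly convex instance started at its minimizer has error $\gtrsim\Phi(\eta)$.

*Proof.* Note that $\lambda\le S/4$. For (a), give every client the loss $\frac\lambda2(x^2+y^2)$ and start at $(D,0)$. The final $x$ is $D\prod_k(1-\lambda s_k)\ge e^{-2}D$.

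For (b), it suffices to give one instance for each term of $\Phi$. All instances start at the origin.

**Sampling noise.** Use the mini-batch loss $\frac\lambda2(x^2+y^2)+\sigma\xi x$, where $\xi\sim\mathcal N(0,1)$. The numbers $V_k=\lambda s_k\prod_{i>k}(1-\lambda s_i)$ sum to $1-\prod_k(1-\lambda s_k)\ge1-1/e$. For a sequential block, the error is
$$\frac{\sigma^2}{2\lambda}\sum_kV_k^2\gtrsim\frac{\sigma^2}{\lambda M}=\eta\sigma^2 .$$
For a parallel block, it is $1/N$ times this.

**Turning drift into error.** Piecewise quadratics are used for a similar purpose in [9, 15]. With $\varepsilon^2=\lambda/S$, let
$$\phi(x,y)=\frac\lambda2(x^2+y^2)+\frac S8\big[(\varepsilon x+y)_+^2+(\varepsilon x-y)_+^2\big].$$
This function is $\lambda$-strongly convex, $S$-smooth, even in $y$, and minimized at the origin. It satisfies
$$\partial_y\phi=c(x,y)\,y\ \text{ with }c(x,y)\in[0,S],\qquad\partial_x\phi\ge\lambda'x+\tfrac14\sqrt{\lambda S}\,|y|\ \text{ with }\lambda'=\tfrac54\lambda .$$
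The remaining instances add multiples of $y$ to $\phi$, and all have $f=\phi$.

Let $e_k$ be the value of $\mathbb E|y|$ before update $k$, averaged over the copies. Let $W_k=\lambda's_k\prod_{i>k}(1-\lambda's_i)$. The mean $\bar x$ of the first coordinates of the copies obeys
$$\mathbb E\bar x_{k+1}\le(1-\lambda's_k)\,\mathbb E\bar x_k-\tfrac14\sqrt{\lambda S}\,s_ke_k .$$
Unrolling this and using $\phi\ge\lambda x^2/2$ gives
$$\text{error}\ge\frac S{50}\Big(\sum_kW_ke_k\Big)^2.$$

The weights $W_k$ sum to at least $1-e^{-5/4}$. Updates with $s_k<\eta/4$ have total weight at most $5/16$. So the periods or passes with learning rate $s\ge\eta/4$ have total weight at least $1/3$. Consequently:

> (∗) If the $W$-weighted mean of $e_k$ is $\gtrsim\psi$ on each period or pass with $s\ge\eta/4$, then the error is $\gtrsim S\psi^2$.

Fix such a period or pass. The weights increase along it, so its later half carries at least half of its weight.

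**Parallel block, heterogeneity.** Let $F_n=\phi+\beta_ny$, where half of the $\beta_n$ equal $\zeta$ and half equal $-\zeta$. By symmetry, $y=0$ after every aggregation. After $i$ further updates, $|y_{i+1}|\ge(1-sS)|y_i|+s\zeta$. For $i<p$, we have $\eta Si\le1$, and so
$$|y_i|\ge\frac\zeta S\big(1-e^{-\eta Si/4}\big)\ge\frac{\eta\zeta i}8 .$$
The later half of the period has $i\ge(p-1)/2$. Thus (∗) gives error $\gtrsim S\eta^2(p-1)^2\zeta^2$.

**Parallel block, noise.** Use the mini-batch loss $\phi+\sigma\xi y$. Within the period, a copy satisfies $y_{i+1}=(1-sc_i)y_i-s\sigma\xi_i$, where $c_i\in[0,S]$ depends only on the past. Compare it with the Gaussian process
$$\hat y_0=0,\qquad\hat y_{i+1}=(1-sS)\hat y_i-s\sigma\xi_i .$$
We claim that $\mathbb E\chi(y_i)\ge\mathbb E\chi(\hat y_i)$ for every even, convex, Lipschitz function $\chi$. This is clear for $i=0$. The function $\tilde\chi(u)=\mathbb E\chi(u-s\sigma\xi)$ is again even, convex and Lipschitz, and hence nondecreasing in $|u|$. By induction,
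$$\mathbb E\chi(y_{i+1})\ge\mathbb E\tilde\chi\big((1-sS)y_i\big)\ge\mathbb E\tilde\chi\big((1-sS)\hat y_i\big)=\mathbb E\chi(\hat y_{i+1}).$$
Moreover, for $i<p$,
$$\operatorname{Var}\hat y_i\ge\frac{s\sigma^2}{2S}\big(1-e^{-2sSi}\big)\ge\frac{\eta\sigma^2}{8S}\big(1-e^{-\eta Si/2}\big)\ge\frac{\eta^2\sigma^2i}{32}.$$
Taking $\chi=|\cdot|$ gives $\mathbb E|y_i|\gtrsim\eta\sigma\sqrt i$. Thus (∗) gives error $\gtrsim S\eta^2(p-1)\sigma^2$.

**Sequential block, heterogeneity.** Use $F_n=\phi+\beta_ny$ again. Let $\ell=\lfloor\min\{Np/4,1/(sS)\}\rfloor\ge1$. For an update $k$ in the later half of the pass, let $Z_k$ be the sum of the coefficients $\beta_n$ used in updates $k-\ell,\dots,k-1$. Summing the recursion for $y$ over these updates gives
$$s\,\mathbb E|Z_k|\le e_k+e_{k-\ell}+sS\sum_{i=k-\ell}^{k-1}e_i .\tag{11}$$

Write $Z_k=\sum_j\alpha_j\beta_{\pi(j)}$, where $\alpha_j$ counts the updates of the window that belong to visit $j$. The $\alpha_j$ sum to $\ell$, and at most $\lceil\ell/p\rceil+1\le N/2$ of them are nonzero. Hence $\|\alpha\|^2\ge\frac13\min\{\ell p,\ell^2\}$.

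Pair each position in the support of $\alpha$ with a distinct position outside it, and condition on the unordered pairs of clients. Then $Z_k$ is a constant plus $\sum_j\alpha_jd_j\epsilon_j$, where the $\epsilon_j$ are independent uniform signs. Here $d_j=\zeta$ if the two coefficients in pair $j$ differ, and $d_j=0$ otherwise, so $\mathbb Ed_j\ge\zeta/2$.

Adding a constant to a symmetric variable cannot decrease its mean absolute value. Khintchine's inequality states that $\mathbb E|\sum_ju_j\epsilon_j|\ge\|u\|/\sqrt2$. Together with Jensen's inequality for the norm, it gives $\mathbb E|Z_k|\ge\zeta\|\alpha\|/\sqrt8$. Since $s\ge\eta/4$ and $\eta pS\le1$,
$$s\,\mathbb E|Z_k|\gtrsim\zeta\min\Big\{sp\sqrt N,\sqrt{sp/S},\,1/S\Big\}\gtrsim\psi:=\zeta\min\Big\{\eta p\sqrt N,\sqrt{\eta p/S}\Big\}.$$

Because $\lambda's\ell\le5/16$, we have $W_k\le2W_i$ for $k-\ell\le i\le k$. Multiply (11) by $W_k$ and sum over the later half of the pass. Since $sS\ell\le1$, the right side is at most $5\sum_iW_ie_i$, summed over the pass. The left side is $\gtrsim\psi\sum_iW_i$. Thus (∗) gives
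$$\text{error}\gtrsim S\psi^2=p\eta\zeta^2\min\{NpS\eta,1\}.\qquad∎$$

### D.3 Completing the proof

**General convex case.** Put $U(\eta)=D^2/(\eta M)$, $\eta_-=4/(SM)$ and $\eta_+=1/(pS)$. If $\eta_->\eta_+$, Lemma D.1 gives error $\gtrsim SD^2$. Otherwise, Lemma D.2 gives an instance with error $\gtrsim\min\{U(\eta),\Phi(\eta)\}$ for each $\eta\in[\eta_-,\eta_+]$. One of three cases occurs.

- If $\Phi(\eta_-)\ge U(\eta_-)$, the error is $\gtrsim U(\eta_-)=SD^2/4$.
- If $\Phi(\eta_+)\le U(\eta_+)$, then $R\le2pSD^2/M$, and Lemma D.1 gives error $\gtrsim R$.
- Otherwise, $U(\eta)=\Phi(\eta)$ for some $\eta\in[\eta_-,\eta_+]$ by continuity, and this common value is at least $R/2$.

Adding the errors of the two blocks proves the claim.

**Strongly convex case.** The hypotheses place $\eta=1/(\mu M)$ in $[\eta_-,\eta_+]$, and the corresponding $\lambda$ is $\mu$. Apply Lemma D.2 with $D^2=\Delta/\mu$. Each block then has initial gap at most $\Delta/2$ and error $\gtrsim\min\{\Delta,\Phi_b(1/(\mu M_b))\}$. Adding the two blocks proves the claim. ∎

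**A common learning rate in SFL-V2.** Let $\sigma_s>0$ and $\eta=D_c/(\sigma_s\sqrt K)$. For large $T$, this value lies in $[\eta_-,\eta_+]$ for both blocks. If the blocks share a schedule, they have the same mean $\bar s$. If $\bar s\le\eta$, Lemma D.2(a) on the client side gives error $\gtrsim D_c^2/(\eta K)$. Otherwise, Lemma D.2(b) on the server side gives error $\gtrsim\eta\sigma_s^2$. Both quantities equal $\sigma_sD_c/\sqrt{\tau T}$.
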